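\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{assump}{Assumption (A1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\dol}[1]{\overline{\overline{#1}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Simultaneous Input and State Estimation for Linear Continuous-Time Stochastic Systems: A Short Proof by Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Yong, Zhu and Frazzoli on ELISE, their input and state filter for linear time-varying systems with white noise and a measurement of the state derivative. Under their rank condition, and whenever the filter is defined, its estimates are unbiased if the initial estimate is, its state estimate has minimum variance for the given input gains, and its input gains minimize their input error index for the given state estimate. If the filter is uniformly asymptotically stable, the state bias decays exponentially, as does the input bias when its coefficients are bounded. The proof uses only variation of constants and Pythagoras' identity. We correct two printed formulas. An example shows that the two minima cannot always be attained jointly over all gains, and we determine exactly when the state estimate is optimal among all linear unbiased estimates from the same data.
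\end{abstract}

\section{Introduction}

A Kalman--Bucy filter \cite{KB} must be told every input that is not white noise. For faults, wind gusts or the commands of another vehicle, there is often neither a measurement nor a statistical model, so these inputs have to be estimated along with the state. Yong, Zhu and Frazzoli \cite{YZF} proposed a continuous-time filter for this task, the Exact Linear Input \& State Estimator (ELISE). Their main result \cite[Theorem 2]{YZF} asserts that its gains give the best linear unbiased input estimate and the minimum-variance unbiased state estimate, and that a stable filter forgets an initial bias exponentially fast.

\emph{Literature review.}
In discrete time, unbiased minimum-variance filtering with unknown inputs goes back to Kitanidis \cite{Kit}, and Kerwin and Prince \cite{KP} showed that the recursive form loses nothing against other linear estimators. Joint input and state filters were given in \cite{GD}, extended to arbitrary feedthrough in \cite{YZFd}, and derived from the Kalman filter in \cite{BHA}. In continuous time, Gakis and Smith \cite{GS} solved a related deterministic least-squares problem.

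The only proofs of the theorem on ELISE that we know are the two in \cite{YZF} and their time-invariant versions in \cite{YZFc}. The first computes the correlations of the input errors, discarding some terms as negligible, and applies the Gauss--Markov theorem. It then constructs a virtual system without unknown inputs and invokes the Kalman--Bucy theorem for correlated noise. The second is a formal limit of the discrete-time filter in a special case, and is not claimed to be rigorous. The bias bounds are deduced from theorems on uniform complete observability and Lyapunov equations.

\emph{Contributions.}
We observe that each of the two nontrivial gain formulas of ELISE is an orthogonality relation. The formula for the state gain makes the covariance between the error and any integral of the past residual solve a homogeneous linear equation with zero initial value. The formula for the input gain makes the input error orthogonal to every unbiased change of that gain. Both optimality claims then follow from Pythagoras' identity (Theorem~\ref{thm:main}). The proof needs no virtual system, no filtering or Gauss--Markov theorem and no approximation, and it does not use the detectability hypothesis of \cite{YZF}.

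As in the proof in \cite{YZF}, the state gain is optimal for the given input gains, and the input gains are optimal for the given state estimate. Section~\ref{sec:example} shows that the stronger reading, with both errors minimized over all gains at once, is false in general. Theorem~\ref{thm:global} gives the exact condition for the state estimate to be optimal among all linear unbiased estimates. Remark~\ref{rem:misprints} records two corrections to formulas in \cite{YZF}.

The principle behind our proof is classical: it is the Wiener--Hopf condition of \cite{KB}, the innovations argument of Kailath \cite{Kai}, and the covariance criterion for unbiased estimators \cite{Rao}. The filter, its error equations and the Lyapunov function for the bias come from \cite{YZF}, and the passage from uniform to exponential stability is standard \cite{KBer}. We derive every one of these facts that we use.

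\emph{Notation.}
We write $M^\top$, $M^\dagger$, $\|M\|$, $\tr M$ and $\rk M$ for the transpose, pseudoinverse, spectral norm, trace and rank of a matrix. Covariances are compared in the semidefinite order $\succeq$. A tilde marks an estimation error, as in $\tilde x=x-\hat x$. Numbered items of \cite{YZF} refer to its arXiv version.

\section{Problem Statement}

For $t\ge t_0$, the system and its measurements are
\begin{align*}
\dot x&=Ax+Bu+Gd+Ww,\\
y&=Cx+Du+Hd+v,\\
\ol y&=\ol C\dot x+\dol Cx+\ol D\dot u+\dol Du+\ol H\dot d+\dol Hd+\ol v.
\end{align*}
Here $x$ is the state, $u$ is a known input, and $d(t)\in\mathbb R^p$ is an arbitrary unknown deterministic input. All matrices are known and may depend on time. The initial error $x(t_0)-\hat x_0$ has covariance $\mathcal P_0^x$ and is uncorrelated with the noises. Deterministic functions of time, including gains, kernels and the inverses that appear below, are piecewise continuous and of constant size.

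\begin{assump}
The noises $w$, $v$ and $\ol v$ are zero-mean and jointly white, with intensities $Q\succeq0$, $R\succ0$ and $\ol R\succ0$. The cross-intensity of $v$ and $\ol v$ is $\grave R$, and $w$ is uncorrelated with both.
\end{assump}

\emph{Objective.} We wish to show that the gains of ELISE minimize its state and input errors subject to unbiasedness. An estimate is \emph{unbiased} if its error has mean zero for every $d$ whenever $\E[\tilde x(t_0)]=0$.

\section{Preliminary Material}

\subsection{Decoupling of the Measurements}

We use the coordinates of \cite{YZF}. Let $p_H=\rk H$, and let $H=U_1\Sigma V_1^\top$ be a singular value decomposition with $\Sigma$ invertible and $[U_1\ U_2]$, $[V_1\ V_2]$ orthogonal. Put
\[
T_1=U_1^\top-U_1^\top RU_2(U_2^\top RU_2)^{-1}U_2^\top,\qquad T_2=U_2^\top .
\]
Let the rows of $\ol T_2$ be an orthonormal basis of the left null space of $\ol H$. As in \cite{YZF}, it is assumed that $\ol T_2\dol H=0$, and $\ol y$ is used only through $\ol z_2=\ol T_2\ol y$.

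For $i=1,2$, set $d_i=V_i^\top d$ and $G_i=GV_i$, and let $z_i,C_i,D_i,v_i$ be $T_i$ times $y,C,D,v$. Let $\ol C_2,\ol D_2,\ol v_2$ be $\ol T_2$ times $\ol C,\ol D,\ol v$. Then
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=Ax+Bu+G_1d_1+G_2d_2+Ww,\\
z_1&=C_1x+D_1u+\Sigma d_1+v_1,\\
z_2&=C_2x+D_2u+v_2,\\
\ol z_2&=\ol C_2\dot x+\ol T_2\dol Cx+\ol D_2\dot u+\ol T_2\dol Du+\ol v_2 .
\end{aligned}
\end{equation}
Since $T_1RT_2^\top=0$, the noises $v_1$ and $v_2$ are uncorrelated.

\subsection{A Pairing for Signals with White Components}

Every error below has the form $a=a^\circ+a^w$, where $a^\circ(t)$ has finite variance and $a^w(t)$ is a deterministic linear combination of $w(t)$, $v(t)$ and $\ol v(t)$. At each time, define
\[
\ip ab=\operatorname{Cov}(a^\circ,b^\circ)+(\text{cross-intensity of $a^w$ and $b^w$}).
\]
This pairing is bilinear and $\ip aa\succeq0$. We therefore have Pythagoras' identity:
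\begin{equation}\label{eq:pyth}
\ip ab=0\ \Longrightarrow\ \ip{a+b}{a+b}=\ip aa+\ip bb\succeq\ip aa .
\end{equation}
We write $R_2=\ip{v_2}{v_2}\succ0$ and $\grave R_2=\ip{v_2}{\ol v_2}$.

For the state error, $\ip{\tilde x}{\tilde x}$ is the ordinary covariance. The input error contains white noise and has no finite pointwise variance. Its size is measured in \cite{YZF} by a matrix $P^d$, called the input error covariance there, and that matrix is exactly $\ip{\tilde d}{\tilde d}$ (expand \eqref{eq:d1} and \eqref{eq:d2} below). We use the same index.

The only stochastic fact that we need is the following.

\begin{lem}\label{lem:cov}
Let $\dot\chi=X\chi+\rho$, where $X$ is deterministic and $\rho$ is a white noise uncorrelated with $\chi(t_0)$. Then
\[
\tfrac{d}{dt}\ip\chi\chi=X\ip\chi\chi+\ip\chi\chi X^\top+\ip\rho\rho .
\]
\end{lem}
\begin{proof}
Let $\Psi$ be the transition matrix of $X$. Then $\chi(t)=\Psi(t,t_0)\chi(t_0)+\int_{t_0}^t\Psi(t,s)\rho(s)\,ds$. By the definition of white noise,
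\begin{align*}
\ip\chi\chi(t)={}&\Psi(t,t_0)\ip\chi\chi(t_0)\Psi(t,t_0)^\top\\
&+\int_{t_0}^t\Psi(t,s)\ip\rho\rho(s)\Psi(t,s)^\top ds .
\end{align*}
Now differentiate.
\end{proof}

\section{Minimum-variance Unbiased Estimation of State and Input}

\subsection{The ELISE Filter}

The filter forms the residuals
\begin{equation}\label{eq:res}
\begin{aligned}
r_1&=z_1-C_1\hat x-D_1u,\qquad \nu=z_2-C_2\hat x-D_2u,\\
r_2&=\ol z_2-\ol C_2(A\hat x+Bu+G_1\hat d_1)\\
&\qquad-\ol T_2\dol C\hat x-\ol D_2\dot u-\ol T_2\dol Du,
\end{aligned}
\end{equation}
and, starting from $\hat x(t_0)=\hat x_0$, the estimates
\begin{gather}
\hat d_1=M_1r_1,\quad \hat d_2=M_2r_2,\quad \hat d=V_1\hat d_1+V_2\hat d_2,\label{eq:dhat}\\
\dot{\hat x}=A\hat x+Bu+G_1\hat d_1+G_2\hat d_2+L\nu .\label{eq:xhat}
\end{gather}
To state its gains, put $M_1=\Sigma^{-1}$ and
\begin{align*}
\hat A&=A-G_1M_1C_1,& \xi&=Ww-G_1M_1v_1,\\
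F&=\ol C_2\hat A+\ol T_2\dol C,& \eta&=\ol C_2\xi+\ol v_2,\\
\ol A&=\hat A-G_2M_2F,& \ol w&=\xi-G_2M_2\eta,\\
N&=\ol C_2G_2,& \ol Q&=\ip{\ol w}{\ol w}.
\end{align*}
Then, with $P^x(t_0)=\mathcal P_0^x$,
\begin{align}
\tilde R_2&=FP^xF^\top+\ip\eta\eta,\nonumber\\
M_2&=(N^\top\tilde R_2^{-1}N)^{-1}N^\top\tilde R_2^{-1},\label{eq:M}\\
L&=(P^xC_2^\top-G_2M_2\grave R_2^\top)R_2^{-1},\label{eq:L}\\
\dot P^x&=\ol AP^x+P^x\ol A^\top+\ol Q-LR_2L^\top .\label{eq:ric}
\end{align}
This is Algorithm 1 of \cite{YZF}, with $\ol Q$ as explained in Remark~\ref{rem:misprints}. We say that ELISE is \emph{defined} if \eqref{eq:ric} has a symmetric solution along which the inverses in \eqref{eq:M} exist. This is presupposed in \cite{YZF}, and Proposition~\ref{prop:exist} gives a sufficient condition. We write $\breve A=\ol A-LC_2$ and denote its transition matrix by $\Phi$.

\subsection{Optimality and Convergence}

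The next theorem is \cite[Theorem 2]{YZF} with the competing estimators made explicit. All proofs are in the Appendix.

\begin{thm}[Minimum-variance unbiased estimation]\label{thm:main}
Suppose that (A1) holds, that $\rk(\ol C_2G_2)=p-p_H$, and that ELISE is defined. Then $P^x$ is the covariance of $\tilde x$, and the following hold for all $t\ge t_0$.

(i) The estimates $\hat x$ and $\hat d$ are unbiased.

(ii) For every deterministic kernel $k$, which may depend on $t$, the estimate
\begin{equation}\label{eq:class}
\hat x'(t)=\hat x(t)+\int_{t_0}^tk(s)\nu(s)\,ds
\end{equation}
has error covariance $\succeq P^x(t)$. These estimates include those of the filter \eqref{eq:res}--\eqref{eq:xhat} with the same functions $M_1,M_2$ and any other gain $L'$.

(iii) Let $\hat d'$ be an unbiased estimate of the form \eqref{eq:res}--\eqref{eq:dhat}, computed with any gains $M_1',M_2'$ and with $\hat x$ or any estimate \eqref{eq:class} as the state estimate. Then $\ip{\tilde d_i'}{\tilde d_i'}\succeq\ip{\tilde d_i}{\tilde d_i}$ for $i=1,2$, and $\tr\ip{\tilde d'}{\tilde d'}\ge\tr\ip{\tilde d}{\tilde d}$.

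(iv) If the filter, that is, the equation $\dot b=\breve Ab$, is uniformly asymptotically stable, then there are $\beta\ge0$ and $\gamma>0$ with
\[
\|\E[\tilde x(t)]\|\le\beta e^{-\gamma(t-t_0)},\qquad
\|\E[\tilde d(t)]\|\le\alpha_1e^{-\gamma(t-t_0)} .
\]
Here $\alpha_1=\beta\sup(\|V_1M_1C_1\|+\|V_2M_2F\|)$, and the second bound presupposes, as in \cite{YZF}, that this supremum is finite. If $\breve A$ is also bounded, one may take
\[
\beta=\sqrt{\E[\tilde x(t_0)]^\top S(t_0)\E[\tilde x(t_0)]/\underline\lambda},\qquad \gamma=1/(2\ol\lambda),
\]
where $S(t)=\int_t^\infty\Phi(s,t)^\top\Phi(s,t)\,ds$, and $\underline\lambda>0$ and $\ol\lambda<\infty$ are the infimum and supremum of the eigenvalues of $S(t)$ over $t\ge t_0$.
\end{thm}

\begin{rem}
The proof in \cite{YZF} first optimizes $M_1$ and $M_2$ for the given $P^x$, which is contained in (iii). With these gains fixed, it then optimizes over the linear estimators of a virtual system whose innovation is $\nu$, which is (ii).
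\end{rem}

\begin{rem}[Two corrections]\label{rem:misprints}
The matrix $\ol Q$ is the intensity of $\ol w$, as it is in Theorem 3 and the Appendix of \cite{YZF}. Its expansion in Algorithm 1 there omits $Z+Z^\top$, where
\[
Z=(I-G_2M_2\ol C_2)G_1M_1\ip{v_1}{\ol v_2}M_2^\top G_2^\top .
\]
This term vanishes if $v_1$ and $\ol v_2$ are uncorrelated, and in general it is needed for $P^x$ to be the error covariance. Also, our $S$ is the solution of $\dot S+\breve A^\top S+S\breve A=-I$ that is used in the proof of \cite[Lemma 1]{YZF}. The integral printed there has $\Phi(t,s)\Phi(t,s)^\top$ as its integrand, and diverges for $\breve A=-I$.
\end{rem}

The two remaining results are supplements, and the proof of Theorem~\ref{thm:main} does not use them. Call an estimate of $x(t)$ \emph{linear} if it is a deterministic vector plus integrals of $y$ and $\ol z_2$ over $[t_0,t]$ against deterministic kernels.

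\begin{thm}[Optimality among all linear estimates]\label{thm:global}
Under the hypotheses of Theorem~\ref{thm:main}, let $\hat x_0=\E[x(t_0)]$. Then $\hat x(t)$ has the least error covariance among all linear unbiased estimates of $x(t)$ if and only if
\[
\Lambda:=\big(P^xF^\top+\ip{\ol w-Lv_2}{\eta}\big)(I-NN^\dagger)
\]
vanishes almost everywhere on $[t_0,t]$. In particular, this holds if $N$ is square.
\end{thm}

The matrix $N$ is square in both ELISE examples of \cite{YZF}. In that case unbiasedness determines $M_1$ and $M_2$, so (ii) and (iii) show that ELISE minimizes both errors jointly over all gains that give unbiased estimates.

\begin{prop}[Existence]\label{prop:exist}
If (A1) holds, $\rk N=p-p_H$ and $\ip\eta\eta\succ0$, then ELISE is defined on $[t_0,\infty)$. The last condition holds if $\ip{v_1}{\ol v_2}=0$, or if $(v,\ol v)$ has a positive definite joint intensity.
\end{prop}

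\section{Illustrative Example}\label{sec:example}

The following system shows that $M_2$ must be held fixed in Theorem~\ref{thm:main}(ii). Let
\[
\dot x=\begin{bmatrix}1\\0\end{bmatrix}d+\begin{bmatrix}1\\1\end{bmatrix}w,\qquad y=x+v,\qquad\ol y=\dot x+\ol v,
\]
with $Q=1$, $R=\ol R=\mathcal P_0^x=I$ and $\grave R=0$. Here $p_H=0$, $N=[1\ 0]^\top$, $F=\ol A=0$ and $C_2=I$. All hypotheses of \cite[Theorem 2]{YZF} hold, including detectability of $(\ol A,C_2)$.

The unbiased input gains are $M_2=[1\ \mu]$, and they give
\[
\ip{\tilde d}{\tilde d}=2+2\mu+2\mu^2,\qquad
\ol Q=\begin{bmatrix}1+2\mu^2&-\mu\\-\mu&1\end{bmatrix}.
\]
The input error is least only for $\mu=-\frac12$, the choice of ELISE. For this value, no gain $L$ improves on the solution of $\dot P^x=\ol Q-(P^x)^2$. Diagonalizing $\ol Q$ shows that $P^x\to\ol Q^{1/2}$, so
\[
\tr P^x\to\big(\tfrac52+\sqrt5\big)^{1/2}\approx2.18 .
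\]
For $\mu=0$ and $L=I$, however, Lemma~\ref{lem:cov} shows that the state error covariance solves $\dot P=-2P+2I$. It therefore stays equal to $I$, with trace $2$. Hence no choice of gains minimizes both errors.

\section{Conclusion}

The gain formulas of ELISE are orthogonality relations, and its optimality, each gain being compared with the others held fixed, follows from them in a few lines. Joint optimality over all gains holds when $\ol C_2G_2$ is square and can fail otherwise. The same covariance equation decides when the state estimate is optimal among all linear unbiased estimates.

\appendix

Throughout, we write $e=F\tilde x+\eta$ and $\omega=\ol w-Lv_2$.

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Unbiasedness}
The gains satisfy $M_1\Sigma=I$ and $M_2N=I$. Substituting \eqref{eq:sys} into \eqref{eq:res} gives $\nu=C_2\tilde x+v_2$ and
\begin{equation}\label{eq:d1}
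r_1=\Sigma d_1+C_1\tilde x+v_1,\qquad\tilde d_1=-M_1(C_1\tilde x+v_1).
\end{equation}
Hence $\dot x-(A\hat x+Bu+G_1\hat d_1)=\hat A\tilde x+\xi+G_2d_2$, and so
\begin{gather}
r_2=Nd_2+e,\qquad\tilde d_2=-M_2e,\label{eq:d2}\\
\dot{\tilde x}=\ol A\tilde x+\ol w-L\nu=\breve A\tilde x+\omega.\label{eq:err}
\end{gather}
The bias $b=\E[\tilde x]$ therefore satisfies
\begin{equation}\label{eq:bias}
\dot b=\breve Ab,\qquad\E[\tilde d]=-(V_1M_1C_1+V_2M_2F)\,b,
\end{equation}
which proves (i).

\subsubsection{Optimality of the State Estimate}
Since $v_2$ is uncorrelated with $w$ and $v_1$, we have $\ip{\ol w}{v_2}=-G_2M_2\grave R_2^\top$. Thus \eqref{eq:L} says exactly that
\begin{equation}\label{eq:key}
P^xC_2^\top+\ip\omega{v_2}=0 .
\end{equation}
Expanding $\ol Q=\ip{\omega+Lv_2}{\omega+Lv_2}$ with \eqref{eq:key} turns \eqref{eq:ric} into
\[
\dot P^x=\breve AP^x+P^x\breve A^\top+\ip\omega\omega .
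\]
By Lemma~\ref{lem:cov}, $\ip{\tilde x}{\tilde x}$ solves this linear equation with the same initial value. Hence $P^x=\ip{\tilde x}{\tilde x}$.

Now let $\dot\zeta=J\tilde x+\rho$ and $\zeta(t_0)=0$, where $J$ is deterministic and $\rho$ is a linear combination of the noises. The off-diagonal block of Lemma~\ref{lem:cov} for $\chi=(\tilde x,\zeta)$ is
\begin{equation}\label{eq:cross}
\tfrac d{dt}\ip{\tilde x}\zeta=\breve A\ip{\tilde x}\zeta+P^xJ^\top+\ip\omega\rho .
\end{equation}
For $\dot\zeta=k\nu$, the forcing term is $(P^xC_2^\top+\ip\omega{v_2})k^\top=0$, so $\ip{\tilde x}\zeta\equiv0$. The error of \eqref{eq:class} is $\tilde x(t)-\zeta(t)$, and by \eqref{eq:pyth} its covariance is $\succeq P^x(t)$.

If $\hat x'$ is produced by another gain $L'$, then subtracting the two error equations \eqref{eq:err} shows that $\delta=\hat x'-\hat x$ solves
\[
\dot\delta=(\ol A-L'C_2)\delta+(L'-L)\nu,\qquad\delta(t_0)=0 .
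\]
By variation of constants, $\hat x'$ has the form \eqref{eq:class}. This proves (ii).

\subsubsection{Optimality of the Input Estimate}
Every estimate \eqref{eq:class} is unbiased, and the residuals computed from it are given by \eqref{eq:d1} and \eqref{eq:d2} with $\tilde x'$ in place of $\tilde x$. Unbiasedness of $\hat d'$ thus forces first $M_1'=\Sigma^{-1}$ and then $M_2'N=I$. Since $\ip ee=\tilde R_2$ and $(M_2'-M_2)N=0$, formula \eqref{eq:M} gives
\[
\ip{M_2e}{(M_2'-M_2)e}=(N^\top\tilde R_2^{-1}N)^{-1}N^\top(M_2'-M_2)^\top=0 .
\]
By \eqref{eq:pyth}, $\ip{M_2'e}{M_2'e}\succeq\ip{\tilde d_2}{\tilde d_2}$. Replacing $\tilde x$ by $\tilde x'$ can only increase $\ip{M_2'e}{M_2'e}$ and $\ip{\tilde d_1}{\tilde d_1}$, because $\ip{\tilde x'}{\tilde x'}\succeq P^x$ by (ii) and the white parts do not change. Finally, $\tr\ip{\tilde d}{\tilde d}=\sum_i\tr\ip{\tilde d_i}{\tilde d_i}$ because $[V_1\ V_2]$ is orthogonal, and likewise for $\tilde d'$. This proves (iii).

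\subsubsection{Decay of the Bias}
Uniform asymptotic stability provides $c,h>0$ such that $\|\Phi(t,s)\|\le c$ and $\|\Phi(s+h,s)\|\le\frac12$ for all $t\ge s\ge t_0$. Hence $\|\Phi(t,s)\|\le2c\,2^{-(t-s)/h}$, and both bounds follow from \eqref{eq:bias}. This estimate also gives $\ol\lambda<\infty$.

If $\|\breve A\|\le a$ with $a>0$, then $\|\Phi(s,t)z\|\ge e^{-a(s-t)}\|z\|$ for $s\ge t$ and every vector $z$, so $\underline\lambda\ge1/(2a)$. The function $f=b^\top Sb=\int_t^\infty\|b(s)\|^2ds$ satisfies $\dot f=-\|b\|^2\le-f/\ol\lambda$. Therefore
\[
\underline\lambda\,\|b(t)\|^2\le f(t)\le f(t_0)\,e^{-(t-t_0)/\ol\lambda},
\]
which gives the stated $\beta$ and $\gamma$ and proves (iv). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:global}}

By \eqref{eq:res}--\eqref{eq:xhat}, the data $(z_1,z_2,\ol z_2)$ and the residuals $(r_1,\nu,r_2)$ are causal affine functions of each other, and $\hat x$ is a causal affine function of either. Since $y$ and $(z_1,z_2)$ determine each other, the linear estimates of $x(t)$ are exactly the vectors $\hat x(t)+\zeta$ with
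\[
\zeta=c+\int_{t_0}^t(k_0\nu+k_1r_1+k_2r_2)\,ds,
\]
where $c$ and the $k_i$ are deterministic. By \eqref{eq:d1} and \eqref{eq:d2},
\[
\E[\zeta]=c+\int_{t_0}^t(k_1\Sigma d_1+k_2Nd_2)\,ds .
\]
This vanishes for all $d$ if and only if $c=0$, and $k_1=0$ and $k_2N=0$ almost everywhere. In that case $k_2r_2=k_2e$ and $k_2^\top=(I-NN^\dagger)k_2^\top$, so \eqref{eq:cross} and \eqref{eq:key} give
\[
\ip{\tilde x(t)}\zeta=\int_{t_0}^t\Phi(t,s)\Lambda(s)k_2(s)^\top ds .
\]
If $\Lambda=0$ almost everywhere, optimality follows from \eqref{eq:pyth}. Otherwise take $k_0=0$ and $k_2(s)=\epsilon\,\Phi(t,s)\Lambda(s)$, which satisfies $k_2N=0$. The trace of the error covariance then changes by
\[
-2\epsilon\int_{t_0}^t\tr\big(\Phi(t,s)\Lambda(s)\Lambda(s)^\top\Phi(t,s)^\top\big)ds+O(\epsilon^2),
\]
which is negative for small $\epsilon>0$. If $N$ is square, then $NN^\dagger=I$ and $\Lambda=0$. \hfill$\square$

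\subsection{Proof of Proposition \ref{prop:exist}}

The right side of \eqref{eq:ric} is smooth in $P^x$ wherever $\tilde R_2\succ0$, and hence near every $P^x\succeq0$. A local solution is a covariance by the proof of Theorem~\ref{thm:main}, so we only have to exclude blow-up in finite time.

Fix a bounded time interval. Part (iii) with $M_2'=N^\dagger$ gives $\tr\ip{\tilde d_2}{\tilde d_2}\le c_1(1+\tr P^x)$ for a constant $c_1$. Put
\[
g=\ol A\tilde x+\ol w=\hat A\tilde x+\xi+G_2\tilde d_2 .
\]
The second expression shows that $\tr\ip gg\le c_2(1+\tr P^x)$ for a constant $c_2$. Since $(I-\ol A)P^x(I-\ol A)^\top\succeq0$, equation \eqref{eq:ric} gives
\[
\dot P^x\preceq P^x+\ol AP^x\ol A^\top+\ol Q=P^x+\ip gg .
\]
Gr\"onwall's inequality now bounds $\tr P^x$ on the interval.

For the last assertion, write $\eta=\ol C_2Ww-\ol C_2G_1M_1T_1v+\ol T_2\ol v$. If $\ip{v_1}{\ol v_2}=0$, then $\ip\eta\eta\succeq\ol T_2\ol R\,\ol T_2^\top\succ0$. If $(v,\ol v)$ has a positive definite intensity, then so does $\eta$, because $\ol T_2$ has full row rank and $w$ is uncorrelated with $(v,\ol v)$. \hfill$\square$

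\end{document}
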